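# Transition matrices of prescribed rank: global approximation guarantees for well-conditioned data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the nearest stochastic or doubly stochastic matrix of rank at most $r$ to a given $n\times n$ matrix, in the Frobenius norm. The data are assumed to be well conditioned: the rows and columns have norm $O(n^{-1/2})$, and the retained singular values are bounded away from zero. For such data we obtain a $(1+\varepsilon)$-optimal solution that satisfies the rank bound and all other constraints exactly. It requires one singular value decomposition and a number of convex programs that is independent of $n$. Under a spectral gap and a lower bound on the column sums, we also prove that a single semidefinite program gives the exact global minimizer, provided that the truncated singular value decomposition has no entry below $-c\,n^{-3/2+c}$. Here $c>0$ depends only on the conditioning. The proof also covers well-conditioned low-rank chains with any zero pattern and Gaussian noise of any fixed relative size. An example shows that the exponent $3/2$ cannot be lowered uniformly in the conditioning.

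## 1 Introduction

We equip real matrices with the trace inner product $\langle\cdot,\cdot\rangle$, and write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the operator norm. The inequality $X\ge0$ is meant entrywise. Let $e\in\Re^n$ be the all-ones vector, $J=ee^T/n$ and $\Pi=I-J$. Throughout, $\mathcal A$ is one of the two affine spaces

$$\{X\in\Re^{n\times n}: Xe=e\},\qquad \{X\in\Re^{n\times n}: Xe=e,\ X^Te=e\}.$$

Thus $\Omega=\{X\in\mathcal A: X\ge0\}$ is the set of stochastic or of doubly stochastic matrices.

Given a data matrix $G$ and an integer $2\le r<n$, we consider the problem

$$\mathrm{opt}:=\min\big\{\|X-G\|^2:\ X\in\Omega,\ \operatorname{rank}(X)\le r\big\}.\tag{1}$$

It is a structured low-rank approximation problem in the sense of [7], and it arises in the reduction and estimation of Markov chains. In [13], Jiang, Sun and Toh replaced the rank constraint by a nuclear norm penalty and developed an efficient solver for the resulting convex problem. They pointed out that the penalty need not produce a specified rank. They closed by asking for an efficient method that finds the best structured approximation of prescribed rank, along the lines of the work of Gao and Sun [10]. We address this question for fully observed, well-conditioned data.

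Several methods have been analyzed for problems of this kind. Song and Ng [16] and Budzinskiy [6] studied the local convergence of alternating projections. Bi and Pan [5] obtained error bounds and exact penalties under a calmness condition. For correlation matrices, Gao and Sun [10] derived a Lagrangian test for global optimality. Grussler, Rantzer and Giselsson [11] developed the corresponding convex relaxation for general convex constraints, including nonnegativity. These tests are applied after the dual problem has been solved, and do not say in advance when they will succeed. A priori exactness results for convex relaxations are known for problems with equality constraints; see [2, 3, 8]. In (1), however, the number of active inequalities can be of order $n^2$, while there are only $O(nr)$ degrees of freedom, so constraint nondegeneracy cannot be assumed.

Some restriction on the data is to be expected. By a result of Vandaele [17], the analogue of (1) without equality constraints is NP-hard already for $r=2$. Algorithms that combine enumeration with convex optimization are known for nonnegative factorization, with error measured against the norm of the data [1], and for constraints on the approximating subspace [4]. Statistical error bounds for low-rank Markov chains were proved in [19, 20]. We are not aware of an earlier relative error guarantee for (1) at the prescribed rank.

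To describe our results we first remove the equality constraints. Projecting $G$ onto $\mathcal A$ lowers the objective of (1) by a constant, so we assume $G\in\mathcal A$. Every $X\in\mathcal A$ has the orthogonal decomposition

$$X=\tfrac1n e\pi^T+Z,\qquad \pi=X^Te,\quad Z=\Pi X=\Pi X\Pi .$$

Since $e$ lies in the range of $X$, we have $\operatorname{rank}(X)=1+\operatorname{rank}(Z)$. Write $G=\frac1n eg^T+H$ in the same way, and put $k=r-1$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $H$, and let $H_{[k]}$ be its singular value decomposition (SVD) truncated to $k$ terms. Without the inequalities $X\ge0$, problem (1) is solved by

$$X_0=\tfrac1n eg^T+H_{[k]} .$$

For $W\in\Re^{n\times n}$, let $\operatorname{coh}(W)$ be $\sqrt n$ times the largest Euclidean norm of a row or column of $W$. A parameter $\mu\ge2$ will measure the conditioning.

In this paper we prove three results.

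- **An approximation scheme (Theorem 3.1).** Suppose that $\operatorname{coh}(G)\le\mu$ and $\sigma_k\ge1/\mu$. One SVD and $\exp((\mu/\varepsilon)^{O(r)})$ convex programs yield a feasible point of (1) with value at most $(1+\varepsilon)\,\mathrm{opt}$. If $\sigma_k-\sigma_{k+1}\ge1/\mu$, then even the excess over $\|X_0-G\|^2$ is optimal up to the factor $1+\varepsilon$.

- **Exactness of the convex relaxation (Theorems 4.1 and 4.2).** Suppose that $\operatorname{coh}(H_{[k]})\le\mu$, $\sigma_k-\sigma_{k+1}\ge1/\mu$ and $1/\mu\le g_j\le\mu$. Let the entries of $X_0$ be at least $-\nu/n$. If
$$\big(1+\operatorname{coh}(H-H_{[k]})\big)\,\nu\le c_0n^{-1/2+c_0},$$
where $c_0>0$ depends only on $\mu$, then the relaxation of [10, 11] returns the unique solution of (1). In the Gaussian noise model of [13], applied to a well-conditioned chain of rank $r$, one has $\nu=O(\sqrt{\log n/n})$. The gain of $n^{c_0}$ therefore gives exactness for every fixed noise factor, with probability tending to one.

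- **Sharpness (Theorem 5.1).** The exponent $-1/2+c_0$ cannot be replaced by any number larger than $-1/2$ that is independent of $\mu$.

These assumptions allow the solution to have many zero entries. For fixed $\mu$ they force the rank to be bounded, and they exclude very sparse data such as the web graphs in [13]. We work in real arithmetic and count an SVD or a convex program as solved exactly.

Section 2 introduces local coordinates and the convex relaxation. The approximation scheme is given in section 3, and the exactness results in section 4. Section 5 contains the example, and section 6 concludes.

## 2 Preliminaries

In sections 2–4, $C$ and $c$ denote positive numbers with $C\le\mu^{O(1)}$ and $c\ge\mu^{-O(1)}$, where the exponents are absolute constants. They may change from line to line.

The rows of $U\in\Re^{n\times k}$ are denoted by $u_i\in\Re^k$, and similarly for other letters. We put

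$$|U|_2=\|U\|/\sqrt n,\qquad |U|_\infty=\max_i|u_i|,$$

where $|\cdot|$ is the Euclidean norm. The same notation is used for vectors in $\Re^n$. We shall often use

$$\|W\|\le\operatorname{coh}(W),\qquad |WU|_\infty\le\operatorname{coh}(W)\,|U|_2 .\tag{2}$$

A vector $\pi$ is *admissible* if $e^T\pi=n$ in the stochastic case, and if $\pi=e$ in the doubly stochastic case.

Let $N=H-H_{[k]}$. The *excess* of $X\in\mathcal A$ is

$$E(X):=\|X-G\|^2-\|X_0-G\|^2=\|X-X_0\|^2-2\langle N,X-X_0\rangle .\tag{3}$$

We write $E^*=\mathrm{opt}-\|N\|^2$ for its minimum over the feasible set of (1). Our local analysis uses the assumption

$$\operatorname{coh}(H_{[k]})\le\mu,\qquad \sigma_k-\sigma_{k+1}\ge1/\mu,\qquad |g|_\infty\le\mu .\tag{A}$$

It implies $\sigma_1\le\mu$ and $k\le\mu^4$. With $\Sigma=\operatorname{Diag}(\sigma_1,\dots,\sigma_k)$, write

$$H_{[k]}=\tfrac1nAB^T,\qquad B^TB=nI,\qquad A^TA=n\Sigma^2 .$$

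Then $A=HB$, $e^TA=e^TB=0$, $NB=0$ and $N^TA=0$. Under (A) we also have $|A|_\infty\le\mu$ and $|B|_\infty\le\mu^2$.

We say that $X$ has *coordinates* $(\pi,S,T)$ if $\pi$ is admissible and

$$X=\tfrac1n(e\pi^T+UV^T),\quad U=A+S,\quad V=B+T,\quad e^TS=e^TT=0,\quad B^TT=0 .\tag{4}$$

For such coordinates we define

$$D^2=|\pi-g|_2^2+|S|_2^2+|T|_2^2,\qquad Q=|\pi-g|_2^2+|S|_2^2+|T\Sigma|_2^2-\tfrac2n\langle NT,S\rangle .$$

**Lemma 2.1.** *Assume (A), and let $X\in\mathcal A$ have rank at most $r$.*

*(a) $E(X)\ge c\|X-X_0\|^2$.*

*(b) If $\|X-X_0\|\le\sigma_k/2$, then $X$ has unique coordinates. They depend continuously on $X$, and satisfy $D\le C\|X-X_0\|$ and $\sigma_k(U)\ge\sqrt n\,\sigma_k/2$.*

*(c) $Q\ge cD^2$, so $Q$ is a convex quadratic function. If $X$ has coordinates with $D\le1$, then $\|X-X_0\|\le CD$ and $|E(X)-Q|\le CD^3$.*

*Proof.* Put $\vartheta=\sigma_{k+1}/\sigma_k\le1-\mu^{-2}$.

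(a) We may assume $\vartheta>0$. By the Eckart–Young theorem, $H_{[k]}$ is a best rank-$k$ approximation of $H_{[k]}+N/\vartheta$. Comparing it with $Z$ gives $2\langle N,Z-H_{[k]}\rangle\le\vartheta\|Z-H_{[k]}\|^2$. Now use (3).

(b) The equations (4) force $U=ZB$. For this $U$ we have $|S|_2\le\|Z-H_{[k]}\|$, which gives the bound on $\sigma_k(U)$. Hence $U$ spans the range of $Z$, and $V^T=n(U^TU)^{-1}U^TZ$ is the only possible second factor. It satisfies (4). The bound on $T$ follows from
$$UT^T/n=(Z-H_{[k]})(I-BB^T/n).$$

(c) The first claim follows from $|\langle NT,S\rangle|/n\le\vartheta|T\Sigma|_2|S|_2$. Next, $Z-H_{[k]}=(SB^T+UT^T)/n$ is an orthogonal sum, and $\langle N,Z-H_{[k]}\rangle=\langle NT,S\rangle/n$. Therefore $\|X-X_0\|\le CD$ and
$$E(X)-Q=\langle U^TU/n-\Sigma^2,\ T^TT/n\rangle,$$
which is at most $CD^3$ in absolute value. $\square$

Next we recall the convex relaxation. Define the finite convex function

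$$\varphi(Z)=\max_W\big\{2\langle W,Z\rangle-\|W_{[k]}\|^2\big\}.\tag{5}$$

The Eckart–Young theorem gives $\varphi(Z)=\|Z\|^2$ whenever $\operatorname{rank}(Z)\le k$. Hence the objective of

$$\min\big\{|\pi-g|_2^2+\varphi(Z)-2\langle H,Z\rangle+\|H\|^2:\ X\in\Omega\big\}\tag{6}$$

agrees with that of (1) on matrices of rank at most $r$. Problem (6) can be written as a semidefinite program; see [11].

The following test is, in substance, the one in [10, 11]. We include a proof of the form that we need.

**Lemma 2.2.** *Let $X=(e\pi^T+UV^T)/n\in\Omega$, where $U,V\in\Re^{n\times k}$ and $e^TU=e^TV=0$. Suppose that $\Lambda\ge0$ satisfies $\langle\Lambda,X\rangle=0$ and*

$$(Z-H)V=\Pi\Lambda V,\qquad (Z-H)^TU=\Pi\Lambda^TU,\qquad \pi-g=\Pi\Lambda^Te,\tag{7}$$

*where the last equation is required only in the stochastic case. If $\sigma_k(Z)>\sigma_{k+1}+\|\Lambda\|_2$, then $X$ is the unique solution of both (1) and (6).*

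*Proof.* Let $W=H+\Pi\Lambda\Pi$. By (7), the matrices $Z$ and $W-Z$ have orthogonal row spaces and orthogonal column spaces. So the $k$ nonzero singular values of $Z$ are singular values of $W$. They all exceed $\sigma_{k+1}(W)$, because $\sigma_{k+1}(W)\le\sigma_{k+1}+\|\Lambda\|_2$. Hence $Z=W_{[k]}$ and $\sigma_k(W)>\sigma_{k+1}(W)$.

Let $X'\in\Omega$. Using this $W$ in (5), together with $\langle\Lambda,X'\rangle\ge0$, we find that the objective of (6) at $X'$ is at least

$$|\pi'-g|_2^2-\tfrac2n(\pi')^T\Lambda^Te+\|H\|^2-\|W_{[k]}\|^2 .$$

Equality holds at $X$, and $\pi$ is the unique admissible minimizer of this expression. Thus $X$ solves (6). For any solution $X'$ we must have $\pi'=\pi$, and $W$ must attain the maximum defining $\varphi(Z')$. Because of the singular value gap, $\|W_{[k]}\|^2$ is differentiable at $W$ with gradient $2W_{[k]}$. Hence $Z'=Z$. The claim for (1) follows. $\square$

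## 3 An approximation scheme at the prescribed rank

In this section we assume that

$$\operatorname{coh}(G)\le\mu,\qquad \sigma_k\ge1/\mu .\tag{8}$$

Then $\|H\|\le\mu$, $\operatorname{coh}(H_{[k]})\le\operatorname{coh}(H)\le2\mu$, $|g|_\infty\le\mu$ and $k\le\mu^4$.

The difficulty is that the optimal value can be arbitrarily small, so no discretization of fixed size gives a relative error bound by itself. We use a discretization only to choose the point at which the inequalities are linearized. Two lemmas make this work. The first shows that nearby rows of the data have nearby rows in the solution. We write $W_i$ for the $i$-th row of a square matrix $W$.

**Lemma 3.1.** *Every solution $X$ of (1) satisfies*

$$|Z_i-Z_{i'}|^2\le\langle H_i-H_{i'},\,Z_i-Z_{i'}\rangle\quad\text{for all } i,i' .\tag{9}$$

*Moreover, $|Z_i|\le2\mu/\sqrt n$ and $\operatorname{coh}(X)\le5\mu$.*

*Proof.* Replace the rows $X_i,X_{i'}$ by $X_i+t(X_{i'}-X_i)$ and $X_{i'}-t(X_{i'}-X_i)$. For $t\in[0,1]$ this preserves all constraints of (1). The derivative of the objective at $t=0$ is therefore nonnegative, which is (9). The rows of $Z$ average to zero, so $|Z_i|\le\max_{i'}|G_i-G_{i'}|\le2\mu/\sqrt n$.

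The same argument applies to the columns of $X$, which average to $e/n$. Their norms are thus at most $(1+2\mu)/\sqrt n$. It follows that $|\pi|_\infty\le1+2\mu$ and $\operatorname{coh}(X)\le5\mu$. $\square$

The second lemma restores nonnegativity without raising the rank. Its cost depends on the root mean square of the column violations, not on their maximum.

**Lemma 3.2.** *Let $X\in\mathcal A$ and $\theta\in\Re^n_+$ satisfy $nX_{ij}\ge-\theta_j$. One can construct explicitly a matrix $\mathcal R(X,\theta)\in\Omega$ whose range is contained in that of $X$. Suppose that, for some $K\ge1$, every row of $X$ has norm at most $K/\sqrt n$, and column $j$ has norm at most $K(1+\theta_j)/\sqrt n$. Then*
$$\|\mathcal R(X,\theta)-X\|\le8K^2|\theta|_2 .$$

*Proof.* Let $y_j$ be the $j$-th column of $nX$, and define

$$y_j'=\frac{y_j+\theta_je}{1+\theta_j},\qquad d=\frac1n\sum_j(y_j'-y_j),\qquad y_j''=\frac{y_j'-d+|d|_\infty e}{1+|d|_\infty}.$$

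The vectors $y_j''$ are nonnegative, average to $e$, and lie in the range of $X$. In the doubly stochastic case $e^Ty_j'=n$ and $e^Td=0$, so also $e^Ty_j''=n$. Let $\mathcal R(X,\theta)$ have the columns $y_j''/n$, and let $X'$ have the columns $y_j'/n$.

We have $y_j'-y_j=\theta_j(e-y_j)/(1+\theta_j)$. The column bounds give $\|X'-X\|\le(K+1)|\theta|_2$. The row bounds and the Cauchy–Schwarz inequality give $|d|_\infty\le(K+1)|\theta|_2$. The estimate now follows from $\|X\|\le K$ and

$$(1+|d|_\infty)\big(\mathcal R(X,\theta)-X\big)=(X'-X)-de^T/n+|d|_\infty(J-X).\qquad\square$$

We now define the finite sets that the algorithm searches. Fix $K$ to be a sufficiently large absolute power of $\mu$, and let $\delta\in(0,1)$.

For $Y\in\Re^{n\times k}$, group the indices $i$ according to the cube of the grid $\delta\mathbb Z^k$ that contains $y_i$. Let $\mathcal G(Y,\delta)$ be the set of matrices $\widehat U\in\Re^{n\times k}$ whose rows are constant on each group, lie in $\delta\mathbb Z^k$, and have norm at most $K$. If $|Y|_\infty\le C$, then there are at most $(C/\delta)^k$ groups. Hence $|\mathcal G(Y,\delta)|\le\exp((\mu/\delta)^{O(r)})$.

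Let $m=\min\{n,\lceil\mu^2/\delta^2\rceil\}$. Consider the matrices $V\in\Re^{n\times k}$ with $|V|_2\le\sqrt k$ whose columns lie in the span of the leading $m$ right singular vectors of $H$. Let $\mathcal N(\delta)$ be a $\delta$-net of this set in the norm $|\cdot|_2$, with at most $(C/\delta)^{km}$ elements.

Two convex programs are associated with a matrix $\widehat U$. The first is

$$\min\big\{\|X-G\|^2:\ X\in\Omega,\ \operatorname{range}(X)\subseteq\operatorname{range}[\,e\ \ \widehat U\,]\big\}.\tag{10}$$

The second has as variables the coordinates $(\pi,S,T)$ of (4) and a vector $\xi\in\Re^n$:

$$\begin{aligned}\min\quad&Q(\pi,S,T)+\delta|\xi|_2^2\\ \text{s.t.}\quad&\pi_j+u_i\cdot b_j+\hat u_i\cdot t_j\ge-K\delta\,\xi_j,\qquad |t_j|\le\xi_j\quad\text{for all }i,j,\\&|U-\widehat U|_\infty\le K\delta,\qquad |V|_\infty\le K,\qquad|\pi|_\infty\le K .\end{aligned}\tag{11}$$

Both can be written with $O(nr)$ variables and $O(n^2)$ linear or second order cone constraints. The left side of the first constraint in (11) equals $nX_{ij}-(u_i-\hat u_i)\cdot t_j$. Hence every feasible point of (11) satisfies $nX_{ij}\ge-2K\delta\xi_j$.

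**Algorithm 1.** Choose $\delta,\delta'\in(0,1)$ and compute the SVD of $H$.

**Step 1.** For every $\widehat V\in\mathcal N(\delta')$ and every $\widehat U\in\mathcal G(H\widehat V,\delta')$, solve (10) and record the solution.

**Step 2.** If $\sigma_k-\sigma_{k+1}\ge1/(2\mu)$, solve (11) for every $\widehat U\in\mathcal G(A,\delta)$. Whenever it is feasible, form $X$ from its solution by (4) and record $\mathcal R(X,2K\delta\xi)$.

**Step 3.** Return the recorded matrix that is nearest to $G$.

Every recorded matrix is feasible for (1). Problem (10) always has the feasible point $J$, so at least one matrix is recorded.

### 3.1 Analysis of the scheme

Step 1 gives an additive guarantee. Its averaging argument is in the spirit of Frieze and Kannan [9].

**Proposition 3.1.** *Under (8), Step 1 records a matrix $X$ with $\|X-G\|^2\le\mathrm{opt}+C\delta'$.*

*Proof.* Let $X^*=e\pi^T/n+Z^*$ solve (1). Write $Z^*=UV^T/n$ with $V^TV=nI$ and $e^TU=e^TV=0$. By Lemma 3.1, $|U|_\infty\le2\mu$.

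All singular values of $H$ after the $m$-th are at most $\delta'$. Hence some $\widehat V\in\mathcal N(\delta')$ satisfies $|HV-H\widehat V|_2\le C\delta'$. Let $M$ be the orthogonal projector that averages over the groups defined by $H\widehat V$. Then $|(I-M)HV|_2\le C\delta'$. Since $M$ is doubly stochastic, $MX^*$ is feasible for (1), and

$$\|MX^*-G\|^2-\mathrm{opt}\le2\langle H,(I-M)Z^*\rangle\le2\,|(I-M)HV|_2\,|U|_2\le C\delta' .$$

Round $MU$ to a matrix $\widehat U\in\mathcal G(H\widehat V,\delta')$. Then $|\Pi\widehat U-MU|_\infty\le C\delta'$. The matrix $X=(e\pi^T+\Pi\widehat UV^T)/n$ lies in $\mathcal A$ and satisfies
$$n|X_{ij}-(MX^*)_{ij}|\le\theta_j:=C\delta'|v_j|,\qquad |\theta|_2\le C\delta' .$$
Since $\operatorname{coh}(MX^*)\le5\mu$, Lemma 3.2 applies. It gives a feasible point of (10) within distance $C\delta'$ of $MX^*$. All the matrices involved have norm at most $C$, so the claim follows. $\square$

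Step 2 gives a relative guarantee when the optimal excess is small.

**Proposition 3.2.** *Assume (8), $\sigma_k-\sigma_{k+1}\ge1/(2\mu)$, $\delta\le c$ and $E^*\le\delta^2$. Then Step 2 records a matrix whose excess is at most $(1+C\sqrt\delta)E^*$.*

*Proof.* Assumption (A) holds with $2\mu$ in place of $\mu$. By Lemma 2.1, a solution $X^*$ of (1) has coordinates with $D\le C\sqrt{E^*}\le C\delta$.

We first show that these coordinates are feasible for one of the programs (11). Since $V^TV\succeq nI$ and $HV=A+HT$, inequalities (9) and (2) give

$$|u_i-u_{i'}|\le|(H_i-H_{i'})V|\le|a_i-a_{i'}|+C\delta .$$

The bound $\operatorname{coh}(X^*)\le5\mu$, together with $U=Z^*B$ and $\sigma_k(U)\ge c\sqrt n$, gives $|U|_\infty,|V|_\infty,|\pi|_\infty\le C$. None of these constants depends on $K$. So, for $K$ large enough, some $\widehat U\in\mathcal G(A,\delta)$ satisfies $|U-\widehat U|_\infty\le K\delta$. For this $\widehat U$, the coordinates of $X^*$ with $\xi_j=|t_j|$ are feasible for (11). By Lemma 2.1(c), their objective value is at most $(1+C\delta)E^*$.

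Now let $(\pi,S,T,\xi)$ solve this program, let $X$ be given by (4), and put $\theta=2K\delta\xi$. Lemma 2.1(c) yields

$$D^2\le CE^*,\qquad E(X)\le(1+C\delta)E^*,\qquad |\theta|_2^2\le C\delta E^* .$$

The entries of $nX$ are bounded by $C$. Hence $\widetilde X=\mathcal R(X,\theta)$ satisfies $\|\widetilde X-X\|\le C\sqrt{\delta E^*}$.

The columns of $\widetilde X-X$ lie in the range of $[\,e\ \ U\,]$. The projection of $N$ onto this range has norm at most $CD$, because $e^TN=0$, $U^TN=S^TN$ and $\sigma_k(U)\ge c\sqrt n$. It now follows from (3) that

$$E(\widetilde X)-E(X)\le C\big(D+\|\widetilde X-X\|\big)\|\widetilde X-X\|\le C\sqrt\delta\,E^* .\qquad\square$$

**Theorem 3.1. (Approximation scheme)** *Assume (8) and let $\varepsilon\in(0,1)$. With suitable $\delta$ and $\delta'$, Algorithm 1 solves at most $\exp((\mu/\varepsilon)^{O(r)})$ convex programs. It returns $X\in\Omega$ with $\operatorname{rank}(X)\le r$ and*

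$$\|X-G\|^2\le(1+\varepsilon)\,\mathrm{opt}.$$

*If in addition $\sigma_k-\sigma_{k+1}\ge1/\mu$, then $E(X)\le(1+\varepsilon)E^*$.*

*Proof.* Choose $\delta=c\varepsilon^2\le1/(2\mu)$ so that the factor in Proposition 3.2 is at most $1+\varepsilon$. Choose $\delta'=c\varepsilon\delta^2$ so that the error in Proposition 3.1 is at most $\varepsilon\delta^2$. This gives the stated number of programs.

The second claim follows from Proposition 3.1 if $E^*>\delta^2$, and from Proposition 3.2 otherwise.

For the first claim, Proposition 3.1 suffices if $\mathrm{opt}>\delta^2$. Otherwise $E^*\le\delta^2$ and $\sigma_{k+1}\le\|N\|\le\delta\le1/(2\mu)$. Then Proposition 3.2 applies. $\square$

## 4 Exactness of the convex relaxation

In this section we show that the single problem (6) solves (1) when $X_0$ is nearly nonnegative. Define

$$\nu=\max\Big\{0,\,-n\min_{i,j}(X_0)_{ij}\Big\},\qquad \omega=\big(1+\operatorname{coh}(N)\big)\nu .$$

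To apply Lemma 2.2 we must bound $\|\Lambda\|_2$. We shall see that this reduces to bounding

$$\rho(X):=\max\{|S|_\infty,|T|_\infty\}.$$

Comparing objective values gives only $\rho\le C\nu\sqrt n$. To do better, we prove that $S$ and $T$ are small in an $\ell_p$ norm with some $p>2$. This is an analogue of the higher integrability estimate of Meyers for elliptic equations [14]. Testing an equation against the unknown times a small power of its length is a device from that theory; see [12].

**Proposition 4.1.** *Assume (A) and $g_j\ge1/\mu$ for all $j$. There are $\eta,\rho_0,c_1\in(0,1]$, all at least $\mu^{-O(1)}$, such that the following holds whenever $\omega\le c_1n^{-1/(2+\eta)}$. Every solution $X$ of (1) has coordinates. If $\rho(X)\le\rho_0$, then $\rho(X)\le\rho_0/2$ and $X$ satisfies the hypotheses of Lemma 2.2.*

*Proof.* The matrix $(X_0+\nu J)/(1+\nu)$ is feasible for (1) and has excess at most $C\nu^2$. By Lemma 2.1, every solution $X$ therefore has coordinates, with

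$$\|X-X_0\|\le C\nu,\qquad D\le C\nu .$$

Suppose that $\rho=\rho(X)\le1$, so that $|U|_\infty,|V|_\infty\le C$.

*The multipliers.* The triple $(\pi,U,V)$ minimizes $\frac12\|X-G\|^2$ subject to the inequalities $X_{ij}\ge0$ and the linear equations that say $\pi$ is admissible and $e^TU=e^TV=0$. The direction $(e-\pi,-U,0)$ respects these equations. It moves $X$ with velocity $J-X$, so it strictly increases every zero entry. Thus the Mangasarian–Fromovitz condition holds, and there is $\Lambda\ge0$ satisfying $\langle\Lambda,X\rangle=0$ and (7).

Stationarity in the same direction gives

$$\Phi:=\frac1n\sum_{i,j}\Lambda_{ij}=\langle X-G,J-X\rangle=\langle X-X_0,J-X\rangle+\tfrac1n\langle NT,S\rangle\le C\nu .$$

In the stochastic case, the last equation of (7) implies

$$\pi_j-g_j\ge-\Phi\ge-C\omega .\tag{12}$$

In the doubly stochastic case (12) is trivial. In particular, $\pi_j\ge1/(2\mu)$ if $c_1$ is small.

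*The equations for single rows and columns.* By (4),

$$(Z-H)V=S+\tfrac1nUT^TT-NT,\qquad (Z-H)^TU=\tfrac1nTU^TU+\tfrac1nBS^TU-N^TS .$$

We have $\|U^TU/n-\Sigma^2\|\le C\nu$. The rows of $J\Lambda V$ and $J\Lambda^TU$ have norm at most $C\Phi$. Hence (7) and (2) give

$$\Big|\sum_j\Lambda_{ij}v_j-s_i\Big|\le C\omega,\qquad\Big|\sum_i\Lambda_{ij}u_i-\Sigma^2t_j\Big|\le C\omega .\tag{13}$$

If $\Lambda_{ij}>0$, then $u_i\cdot v_j=-\pi_j\le-1/(2\mu)$. Taking inner products in (13) with $u_i$ and $v_j$, respectively, we obtain

$$\sum_j\Lambda_{ij}\le C(|s_i|+\omega),\qquad\sum_i\Lambda_{ij}\le C(|t_j|+\omega).\tag{14}$$

For the same pairs $(i,j)$, the equation $X_{ij}=0$ and (12) give

$$s_i\cdot v_j+u_i\cdot t_j=-n(X_0)_{ij}-(\pi_j-g_j)+s_i\cdot t_j\le C\omega+|s_i||t_j| .\tag{15}$$

*The weighted estimate.* Let $\eta\in(0,1]$ and $p=2+\eta$, and consider

$$\mathcal I=\sum_{i,j}\Lambda_{ij}\big(|s_i|^\eta\,s_i\cdot v_j+|t_j|^\eta\,u_i\cdot t_j\big).$$

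Below, $\sum_z$ runs over the $2n$ numbers $z=|s_i|$ and $z=|t_j|$, and the constants do not depend on $\eta$. By (13),

$$\mathcal I\ge\sum_z\big(cz^p-C\omega z^{p-1}\big).\tag{16}$$

For an upper bound, fix a pair with $\Lambda_{ij}>0$. Let $x$ be the larger and $y$ the smaller of $|s_i|$ and $|t_j|$. The corresponding bracket in $\mathcal I$ is at most

$$x^\eta(s_i\cdot v_j+u_i\cdot t_j)+Cy(x^\eta-y^\eta)\le C\omega x^\eta+C(\rho+\eta)x^{1+\eta}.$$

Here we used (15) and the inequality $a(1-a^\eta)\le\eta a\log(1/a)\le\eta$ for $a=y/x\in[0,1]$. Summing with the help of (14) gives

$$\mathcal I\le C\sum_z\big((\rho+\eta)z^p+\omega z^{p-1}+\omega^2z^{p-2}\big).\tag{17}$$

Choose $\eta=\rho_0$ so small that, for $\rho\le\rho_0$, the first term of (17) is at most half the first term of (16). Then
$$\sum_zz^p\le C\sum_z\big(\omega z^{p-1}+\omega^2z^{p-2}\big).$$
The terms in which $z$ exceeds a large enough multiple of $\omega$ can be absorbed on the left. The others contribute at most $Cn\omega^p$. Therefore

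$$\rho\le\Big(\sum_zz^p\Big)^{1/p}\le C\omega n^{1/p}\le Cc_1 .$$

The operator norm of a nonnegative matrix is at most its largest row or column sum. So (14) gives $\|\Lambda\|_2\le Cc_1$. We also have $\sigma_k(Z)\ge\sigma_k-C\nu$. Both conclusions follow when $c_1$ is small. $\square$

A continuation argument removes the hypothesis $\rho(X)\le\rho_0$.

**Theorem 4.1. (Exactness)** *Assume (A) and $g_j\ge1/\mu$ for all $j$. There is $c_0\ge\mu^{-O(1)}$ such that, if*

$$\big(1+\operatorname{coh}(N)\big)\,\nu\le c_0\,n^{-1/2+c_0},\tag{18}$$

*then problems (1) and (6) have the same unique solution. This solution has rank $r$, and its centered part is $(H+\Pi\Lambda\Pi)_{[k]}$ for some $\Lambda\ge0$.*

*Proof.* Take the constants of Proposition 4.1 for the parameter $2\mu$, and let $c_0=\min\{c_1,\eta/6\}$. Then (18) implies $\omega\le c_1n^{-1/(2+\eta)}$.

Put $t_0=1/(1+\nu)\ge1/2$, and let $G(t)=tG+(1-t)J$ for $t\in[t_0,1]$. Each $G(t)$ satisfies the hypotheses of Proposition 4.1 with the parameter $2\mu$. Its factors are $tA$ and $B$, so coordinates depend continuously on $(t,X)$.

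Let $\mathcal T$ be the set of $t$ for which some solution of (1) with data $G(t)$ has $\rho\le\rho_0$. It contains $t_0$, because the matrix $t_0X_0+(1-t_0)J$ is nonnegative. It is closed, because the feasible set of (1) is compact.

If $t\in\mathcal T$, then Proposition 4.1 and Lemma 2.2 show that the solution is unique and has $\rho\le\rho_0/2$. By compactness, all solutions for nearby parameters are close to it. Hence $\mathcal T$ is also open in $[t_0,1]$. It follows that $1\in\mathcal T$, and Proposition 4.1 and Lemma 2.2 complete the proof. $\square$

**Remark 4.1.** The quantities in the hypotheses of Theorem 4.1 are obtained from one SVD. No uniqueness of $\Lambda$ and no strict complementarity is required.

### 4.1 Data with Gaussian noise

The experiments in [13] add Gaussian noise whose Frobenius norm is a fixed multiple of that of the signal. The next theorem allows this multiple to be arbitrarily large, and even to grow like a small power of $n$.

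**Theorem 4.2.** *For every $\mu\ge2$ there are $c_2>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $P\in\Omega$ have rank $r$, entries at most $\mu/n$, column sums at least $1/\mu$, and $\sigma_r(P)\ge1/\mu$. Let $\Xi$ have independent $N(0,\tau^2/n^2)$ entries, where $\tau\le n^{c_2}$. Let $G$ be the projection of $P+\Xi$ onto $\mathcal A$. Then, with probability at least $1-1/n$, problem (6) has a unique solution, and it is the unique nearest matrix to $P+\Xi$ in $\Omega$ of rank at most $r$.*

*Proof.* We have $H=\Pi P+\Xi'$ with $\Xi'=\Pi\Xi\Pi$. In the stochastic case we also have $g=P^Te+\Pi\Xi^Te$.

The matrix $\Pi P$ has rank $k$, and $\sigma_k(\Pi P)\ge\sigma_r(P)$ by interlacing. Write $\Pi P=A_*B_*^T/n$ with $B_*^TB_*=nI$. As in section 2, $|A_*|_\infty,|B_*|_\infty\le C$.

We use the standard bound $\Pr(\|\Xi\|_2>3\tau/\sqrt n)\le e^{-n/2}$, and a union bound over $O(kn)$ scalar Gaussian variables. With probability at least $1-1/n$, they give

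$$\|\Xi'\|_2\le\frac{3\tau}{\sqrt n},\qquad |\Xi'B_*|_\infty+|\Xi'^TA_*|_\infty+|\Pi\Xi^Te|_\infty\le C\tau\sqrt{\frac{\log n}n}.$$

On this event $\operatorname{coh}(H)\le C(1+\tau)$. Put $\zeta=\tau(1+\tau)\sqrt{\log n/n}$, which tends to zero when $c_2<1/4$.

By Wedin's perturbation theorem [18], the leading $k$-dimensional right singular subspace of $H$ has a basis $\widetilde B$ with $\widetilde B^T\widetilde B=nI$ and $|\widetilde B-B_*|_2\le C\tau/\sqrt n$. Let $\widetilde A=H\widetilde B$, so that $H_{[k]}=\widetilde A\widetilde B^T/n$. From
$$\widetilde A-A_*=H(\widetilde B-B_*)+\Xi'B_*$$
and (2), we get $|\widetilde A-A_*|_2\le C\tau/\sqrt n$ and $|\widetilde A-A_*|_\infty\le C\zeta$.

Next, $\widetilde B=H^T\widetilde A\,(\widetilde A^T\widetilde A/n)^{-1}$, and the same identity holds for $B_*$, $\Pi P$ and $A_*$. Since
$$H^T\widetilde A-(\Pi P)^TA_*=H^T(\widetilde A-A_*)+\Xi'^TA_*,$$
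we obtain $|\widetilde B-B_*|_\infty\le C\zeta$ in the same way.

Consequently all entries of $n(X_0-P)$ are at most $C\zeta$ in absolute value, and so $\nu\le C\zeta$. For large $n$, assumption (A) and the lower bound on $g$ hold with some parameter $\mu'\le C$. Moreover,
$$\omega\le C(1+\tau)^3\sqrt{\log n/n}.$$
Let $c_0\le1/6$ be the constant of Theorem 4.1 for $\mu'$. Then (18) holds for $c_2=c_0/4$ and large $n$. $\square$

## 5 An example

One might expect a small constant bound on $\nu$ to suffice in Theorem 4.1. In this section we show that it does not. The active inequalities can act as a chain of levers, which turns a tiny violation on many entries into a large multiplier on a few.

**Theorem 5.1.** *Consider the doubly stochastic case with $r=8$. For every $\delta>0$ there is $\mu$ such that, for infinitely many $n$, some $G\in\mathcal A$ satisfies (A), $N=0$ and $\nu\le n^{-1/2+\delta}$, while (6) has a solution of rank greater than $8$.*

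*Proof.* Let $h\le1/32$ be the reciprocal of an integer, with $\log8/\log(1/h)\le\delta$. In this proof $C$ depends only on $h$. We fix a small $f_0>0$, depending on $h$, and then let the integer $L$ tend to infinity. Put

$$n=L^2h^{-2L},\qquad f_\ell=f_0(8h)^\ell,\qquad \kappa=6/h .$$

Then $Cf_L\le n^{-1/2+\delta}$ for large $L$.

*The zero pattern.* For $0\le\ell\le L$, *level* $\ell$ is a class of $h^{-2\ell}$ indices. They are rows if $\ell$ is even and columns if $\ell$ is odd. For $\ell<L$, *wall* $\ell$ is a class of $h^{-2L}$ indices of the opposite kind. Level $\ell$ is *linked* to level $\ell+1$ and to wall $\ell$. All these classes together contain $o(n)$ indices. The remaining rows and columns form the *background*.

We give each class a position in $\Re^2$. Let $p_\ell=(\cos2^{-\ell},\sin2^{-\ell})$.

- For even $\ell$, level $\ell$ has position $p_\ell$, and wall $\ell$ has position $-p_\ell$.
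- For odd $\ell$, level $\ell$ has the position $y$ defined by $1+y\cdot p_{\ell\pm1}=0$, and wall $\ell$ has position $(p_{\ell-1}+p_{\ell+1})/2$.

Geometrically, the rows are vertices and edge midpoints of a polygon inscribed in the unit circle. The columns are its edges and the tangents at its vertices. All positions have norm at most $2$.

Let a row class and a column class have positions $x$ and $y$. If they are linked, then $1+x\cdot y=0$. Otherwise $1+x\cdot y$ is at least an absolute constant times $4^{-\ell}$, where $\ell$ is the smaller of their two labels. Indeed, for the chord or tangent through the angles $\phi_1,\phi_2$ and the point of the circle at angle $\phi$, we have
$$1+x\cdot y=\frac{2\sin\frac{\phi-\phi_1}2\,\sin\frac{\phi-\phi_2}2}{\cos\frac{\phi_1-\phi_2}2}.$$
The bound for midpoints follows by averaging.

*The factors.* We also give each class a direction in $\Re^2$. Let $m_\ell=(1,0)$ for $\ell\equiv0,1\pmod4$, and $m_\ell=(0,1)$ otherwise. Level $\ell$ has direction $m_\ell$, and wall $\ell$ has direction $w_\ell=-m_{\ell+1}-hm_{\ell-1}$.

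A row with position $x$ and direction $m$ receives the vector $u=(x,0,\kappa m)\in\Re^6$. A column with position $y$ and direction $m$ receives $v=(y,\kappa m,0)$. Thus $u\cdot v=x\cdot y$.

Split the background rows into pairs, with at most one row left over. Distribute the pairs as evenly as possible among the twelve vectors $\pm e_l/(8\kappa)$, where $e_1,\dots,e_6$ are the coordinate vectors. Give a leftover row the zero vector. Then add a common $o(1)$ vector to all background rows, so that $e^TU=0$. Treat the background columns in the same way.

The Gram matrices $\Gamma_U=U^TU/n$ and $\Gamma_V=V^TV/n$ both equal $\gamma I+o(1)$, where $\gamma=1/(384\kappa^2)$. With $Z^*=UV^T/n$, the matrix $X^*=J+Z^*$ is doubly stochastic. It vanishes exactly on the linked blocks.

*The multiplier.* Let $\Lambda\ge0$ be constant on each linked block and zero elsewhere. Choose the constants so that each index of level $\ell<L$ has total weight $f_\ell$ towards level $\ell+1$, and total weight $(1-2h^2)f_\ell$ towards wall $\ell$.

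An index of level $\ell\ge1$ then has weight $hf_\ell/8$ towards level $\ell-1$. An index in a wall or in level $L$ has total weight at most $f_L$. Furthermore, $\sum_{i,j}\Lambda_{ij}\le nf_L$ and $\|\Lambda\|_2\le3f_0$.

For an index of level $\ell<L$, the $\Lambda$-weighted sum of the directions of its neighbors is

$$q_\ell=2h^2f_\ell\,m_{\ell+1}-\chi_\ell hf_\ell\,m_{\ell-1},\qquad \tfrac12\le\chi_\ell\le1 .$$

Since $m_{\ell-1}\perp m_{\ell+1}$, it follows that

$$q_\ell\cdot w_\ell\le-h^2f_\ell,\qquad q_\ell\cdot m_{\ell+1}+q_{\ell+1}\cdot m_\ell\le-2h^2f_\ell,\tag{19}$$

where the second inequality requires $\ell+1<L$.

Put $S=\Pi\Lambda V\Gamma_V^{-1}$ and $T=\Pi\Lambda^TU\Gamma_U^{-1}$. Their rows have norm at most $Cf_\ell$ on level $\ell$, and at most $Cf_L$ elsewhere. Let $(i,j)$ be a linked pair with smaller label $\ell$. We bound the contribution of the directions by (19), and that of the positions by $24f_\ell$. This gives

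$$\gamma(s_i\cdot v_j+u_i\cdot t_j)\le\big(-\kappa^2h^2+24+o(1)\big)f_\ell+Cf_L\le-f_\ell+Cf_L .\tag{20}$$

For the link between levels $L-1$ and $L$, the bound (20) holds because $f_{L-1}\le Cf_L$.

*The data.* Let $F=Z^*-\Pi\Lambda\Pi$ and define

$$H'=FV(U^TFV)^{-1}U^TF=\tfrac1n(U-S)\big(I+O(f_L)\big)(V-T)^T .$$

This matrix has rank $6$ and zero row and column sums, and $\|H'-Z^*\|=o(1)$. It satisfies $H'V=FV$ and $U^TH'=U^TF$, which are the equations (7). Take $f_0<\gamma/6$. Lemma 2.2 then shows that $X^*$ is the unique nearest matrix to $J+H'$ in $\Omega$ of rank at most $7$.

The entries of $H'$ satisfy

$$1+nH'_{ij}=nX^*_{ij}-(s_i\cdot v_j+u_i\cdot t_j)+s_i\cdot t_j+O(f_L).$$

For small $f_0$ we can bound this from below in each of three cases.

- On linked pairs it is at least $-Cf_L$, by (20) and $|s_i\cdot t_j|\le Cf_\ell^2$.
- On other pairs of classes it is nonnegative, because $f_\ell\le f_04^{-\ell}$.
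- If $i$ or $j$ is in the background, it is at least $1/2$.

Let $z\in\Re^n$ take the values $1$ and $-1$ on the two members of each background row pair, and $0$ elsewhere. Define $z'$ likewise for the columns. Set

$$\alpha=hf_0/4,\qquad Y=\alpha zz'^T/n,\qquad H=H'+Y,\qquad G=J+H .$$

We have $z^TH'=0$ and $H'z'=0$. So $H$ has rank $7$, with six singular values $\gamma+o(1)$ and one singular value $\alpha+o(1)$. The entries of $nH$ are bounded by $C$. Hence (A) holds with $\mu$ independent of $L$. Moreover, $N=0$ and $\nu\le Cf_L$.

*Failure of the relaxation.* Suppose that all solutions of (6) have rank at most $8$. Problem (6) is convex, and it is invariant under exchanging the members of all row pairs and all column pairs simultaneously. So it has an invariant solution $J+Z$.

Write $Z=Z_++Z_-$ for the even and odd parts under the exchange of rows. By invariance, they are also even and odd under the exchange of columns. Hence their ranks add, $J+Z_+\in\Omega$, and

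$$\|Z-H\|^2=\|Z_+-H'\|^2+\|Z_--Y\|^2 .$$

The feasible matrix $X^*+Y$ has rank $8$ and objective value $\|Z^*-H'\|^2=o(1)$. Therefore $Z_-\ne0$, and so $\operatorname{rank}(Z_+)\le6$. The optimality property of $X^*$ now forces $Z=Z^*+Y$.

The objective of (6) is finite and convex, and its constraints are polyhedral. So Lagrange multipliers exist [15, Section 28]. That is, there are $\Lambda'\ge0$, supported on the linked blocks, and a maximizer $W'$ in (5), such that
$$W:=\Pi W'\Pi=H+\Pi\Lambda'\Pi .$$
Since $\langle W,Z\rangle=\langle W',Z\rangle$ and $\|W_{[7]}\|\le\|W'_{[7]}\|$, the matrix $W$ is also a maximizer. This says that $Z$ is a best rank-$7$ approximation of $W$. Consequently,

$$(W-Z)V=0,\qquad \|W-Z\|_2\le\sigma_7(Z)\le\alpha .\tag{21}$$

The first relation gives $\Pi\Lambda'V=\Pi\Lambda V$. Both multipliers vanish on background rows, so $\Lambda'V=\Lambda V$. The single row of level $0$ is linked only to level $1$ and wall $0$, and the vectors $v$ of these two classes are linearly independent. Hence, in this row, $\Lambda'$ puts total weight $f_0$ on the $h^{-2}$ columns of level $1$.

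Let $x$ be the indicator vector of level $0$ minus that of one background row. Let $y$ be the indicator vector of level $1$ minus that of $h^{-2}$ background columns. Both are orthogonal to $e$, and so

$$\|\Pi\Lambda'\Pi\|_2\ge\frac{x^T\Lambda'y}{|x|\,|y|}=\frac{hf_0}2=2\alpha .$$

However, (21) gives $\|\Pi\Lambda'\Pi\|_2\le\alpha+\|H'-Z^*\|=\alpha+o(1)$. This contradiction completes the proof. $\square$

## 6 Conclusion

We have given global guarantees for approximating well-conditioned data by a stochastic or doubly stochastic matrix of prescribed rank. Any relative accuracy is reached with a number of convex programs that does not depend on the dimension. That number is far too large for practical use, so Theorem 3.1 is a complexity result. Under a spectral gap and a lower bound on the column sums, a single semidefinite program finds the exact solution when the truncated SVD is nearly nonnegative. This includes well-conditioned low-rank chains with Gaussian noise of any fixed relative size.

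Three questions remain open here. First, we have not treated missing entries or very sparse data. Second, Theorem 5.1 limits the relaxation (6), but it is not a hardness result for (1). Third, its data are deterministic, so it does not determine the largest Gaussian noise level at which the relaxation stays exact.
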